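\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks[3]
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Po}{P_{\mathrm{out}}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Ei}{Ei}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Closed Forms for Rayleigh MIMO Mutual Information:\\Sharp Lower Bounds Beyond the Mean}
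\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei showed that the mean of the mutual information
\begin{equation*}
\I=\ln\det\left(\mathbf{I}_{m}+\frac{1}{t}\mathbf{HH}^{\dag}\right)
\end{equation*}
of an $m\times n$ i.i.d.\ Rayleigh channel, $m\leq n$, consists of two polynomials and the factor $\e^{t}\Ei(-t)$. We determine how far such formulas extend. A closed form here is a finite formula, possibly nested or implicit, in solutions of linear differential equations with rational coefficients whose parameters do not depend on the variable. Its order is the largest order of these equations. We prove that the $k$-th moment and the $k$-th cumulant, as functions of $t$, need order exactly $k+1$. In particular, the variance cannot be written with exponential integrals, Bessel functions or other second-order functions. For $m\geq2$, the outage probability needs order exactly $m(m+1)/2$, as a function of either the SNR or the rate. This last bound persists when Meijer G-functions of all orders are admitted. The outage probability therefore has no finite Meijer G formula with fixed parameters, even for the $2\times2$ channel.
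\end{abstract}

\section{Introduction}
The performance limits of a Multiple-Input-Multiple-Output (MIMO) fading channel are governed by the distribution of its mutual information. For a Rayleigh channel with isotropic Gaussian input, this is the random variable~\cite{Telatar}
\begin{equation}\label{eq:I}
\I=\ln\det\left(\mathbf{I}_{m}+\frac{1}{t}\mathbf{HH}^{\dag}\right),
\end{equation}
where $1/t$ is the Signal-to-Noise Ratio (SNR) and the $m\times n$ matrix $\mathbf{H}$ has independent standard complex Gaussian entries. We take $m\leq n$ throughout. Under fast fading the relevant quantity is the mean $\E[\I]$. Under slow fading it is the outage probability $\Po=\Pr(\I<R)$ at the rate $R$.

Telatar~\cite{Telatar} wrote the mean as an integral over Laguerre polynomials. Wei~\cite{Wei} evaluated this integral as
\begin{equation}\label{eq:Wei}
\E[\I]=\sum_{k=0}^{n+m-3}a_{k}t^{k}+\e^{t}\Ei(-t)\sum_{k=0}^{n+m-2}b_{k}t^{k},
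\end{equation}
with explicit constants $a_{k}$, $b_{k}$. Thus one classical function, the exponential integral, serves for all channel dimensions. Wei also suggested that the higher moments, which are needed to describe outage, have a similar structure with a more complicated common factor. This raises two questions. How complicated must the new factors be? Does any fixed list of functions serve for the outage probability?

Several exact representations are available. The moment generating function is a determinant~\cite{CWZ,ChenMcKay}, from which formulas for the cumulants follow~\cite{Shin}. The variance has been written with Meijer G-functions~\cite{McKay}. The outage probability is known as an integral for up to three antennas~\cite{SGL}. For any dimensions it is a sum of generalized Fox H-functions~\cite{Yang}, which are Mellin--Barnes integrals of products of Tricomi functions. These results show which functions suffice. We know of no result that shows which are necessary.

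In this paper, we prove sharp lower bounds for every moment and for the outage probability. The usual notions of solvability by equations of lower order~\cite{Singer,FJN} are not suited to this, since they allow integration for free and all moments of~(\ref{eq:I}) are iterated integrals. We instead allow composition and implicit equations. These are handled by the differential method of Ax~\cite{Ax}, in the form given by Bl\'azquez-Sanz, Casale, Freitag and Nagloo~\cite{BCFN}. The idea of excluding hypergeometric formulas through differential Galois groups and exponential factors comes from Fres\'an and Jossen~\cite{FJ}, who treated polynomial expressions in hypergeometric $E$-functions.

The results are stated in the next section and proved in Section~\ref{sec:proof}. Section~\ref{sec:con} lists some questions that remain.

\section{Main Results}
We first make the notion of a closed form precise. A \emph{special function of order $r$} is an entry of an $r\times r$ matrix $\bY(w)$ that is holomorphic and invertible on a polydisc, and for which all the matrices
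\begin{equation}\label{eq:A}
\bA_{j}=(\partial_{j}\bY)\bY^{-1},\qquad \partial_{j}=\partial/\partial w_{j},
\end{equation}
are rational in $w$. In one variable, this covers every solution of a homogeneous linear differential equation of order $r$ with rational coefficients. The exponential has order $1$. The exponential integral and the error, incomplete Gamma, Bessel, Whittaker, Gauss hypergeometric and Heun functions have order $2$. The Meijer function $G^{a,b}_{p,q}$ has order $\max(p,q)$. Functions of several variables, such as those of Appell and Marcum, are covered at the nonsingular points of their systems.

We call $\bY$ and its entries \emph{standard} if $\bY$ depends on a single coordinate $w$ and is the Wronskian matrix of a Fuchsian equation or of a hypergeometric equation
\begin{equation}\label{eq:hyp}
\prod_{j=1}^{q}\left(w\frac{\mathrm{d}}{\mathrm{d}w}-\beta_{j}\right)y=c\,w\prod_{i=1}^{p}\left(w\frac{\mathrm{d}}{\mathrm{d}w}-\alpha_{i}\right)y,\qquad c\neq0.
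\end{equation}
The functions ${}_{p}F_{q}$, the Meijer G-functions and the polylogarithms of all orders are standard.

A \emph{closed form} for $f(x)$ is a vector $g=(g_{0},\dots,g_{M})$ of holomorphic functions on some disc, with $g_{0}=x$ and $g_{1}=f$, together with equations
\begin{equation}\label{eq:cf}
\Phi_{1}(g)=\dots=\Phi_{M}(g)=0,\qquad \det\big(\partial_{j}\Phi_{i}(g)\big)_{i,j=1}^{M}\not\equiv0.
\end{equation}
Here each $\Phi_{i}$ is a polynomial in $w_{0},\dots,w_{M}$ and in finitely many special functions of these coordinates. The \emph{order} of the closed form is the largest order of its special functions.

Every finite formula built from special functions by arithmetic, algebraic functions and composition is of this kind: one introduces an unknown for each subexpression. Inverse functions and nonsingular fixed-point equations are included as well. Constants may depend arbitrarily on everything that is held fixed. Infinite series, unevaluated integrals, and parameters that vary with $x$ are not included.

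\begin{proposition}\label{p:1}
Let $1\leq m\leq n$ and $k\geq1$. As functions of $t$, the $k$-th moment and the $k$-th cumulant of~(\ref{eq:I}) have closed forms of order $k+1$, and have none of lower order.
\end{proposition}

\begin{proposition}\label{p:2}
Let $2\leq m\leq n$ and $N=m(m+1)/2$. Consider $\Po$ as a function of $t$ for any fixed $R>0$, or as a function of $R$ for any fixed $t>0$. It has a closed form of order $N$. Every closed form for it contains a special function that has order at least $N$ and is not standard.
\end{proposition}

For $k=1$, Proposition~\ref{p:1} says that~(\ref{eq:Wei}) has the least possible order and is not elementary. For $k=2$, it says that no combination of the second-order functions listed above gives the variance. In general, each moment needs a function that cannot be built from those needed for the lower moments. The functions that suffice are
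\begin{equation}\label{eq:F}
F_{j}(t)=\int_{1}^{\infty}\frac{(\ln y)^{j-1}}{(j-1)!}\,\e^{-ty}\frac{\mathrm{d}y}{y}
=G^{j+1,0}_{j,j+1}\left(t\,\middle|\,\begin{matrix}1,\dots,1\\0,\dots,0\end{matrix}\right),\qquad j\geq1,
\end{equation}
with $F_{1}(t)=-\Ei(-t)$.

Every moment is thus a finite expression in Meijer G-functions. By Proposition~\ref{p:2}, the outage probability is not one unless $m=1$, in which case it is elementary. Moreover, no family of special functions of bounded order serves for all $m$. The same lower bound holds for the outage rate as a function of the outage level, because inverting a closed form adds no special function.

The upper bounds in both propositions are routine consequences of the known determinant formula; the lower bounds are the new part. Table~\ref{t:eg} shows optimal formulas for the smallest MIMO channel.

\begin{table}[!t]
\caption{Closed Forms of Least Order for $m=n=2$, with $z=\e^{R}$}\label{t:eg}
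\centering\renewcommand{\arraystretch}{2}
\begin{tabular}{clc}
\toprule
Quantity & Formula & Order\\
\midrule
$\E[\I]$ & $1-t+(2+t^{2})\,\e^{t}F_{1}$ & $2$\\
$\E[\I^{2}]$ & $2(2-t)\,\e^{t}F_{1}+2\,\e^{2t}F_{1}^{2}+2(2+t^{2})\,\e^{t}F_{2}$ & $3$\\
$1-\Po$ & $(1+t^{2}-t^{2}z)\,\e^{-t(z-1)}+t\,\e^{2t}\int_{1}^{z}(1+tz/y)\,\e^{-t(y+z/y)}\dd y$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of the Main Results}\label{sec:proof}
The proof has two steps. We first express each quantity through a solution of a triangular linear system, which gives the upper bounds. We then find an infinitesimal symmetry of that system which changes the quantity, but which would have to leave any simpler closed form unchanged. The proofs of the lemmas are in the Appendix.

\subsection{The Linear Systems}
Put $z=\e^{R}$, $\delta=-z\,\partial/\partial z=-\partial/\partial R$, $\tau=t\,\partial/\partial t$, and
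\begin{equation*}
\psi(s)=\int_{1}^{\infty}y^{s-1}\e^{-t(y-1)}\dd y.
\end{equation*}
Integration by parts and differentiation under the integral give
\begin{equation}\label{eq:psi}
t\psi(s+1)=1+s\psi(s),\qquad \tau\psi=t\psi-s\psi-1.
\end{equation}

\begin{lemma}\label{l:mgf}
There are polynomials $C_{0},\dots,C_{m}$ in $(s,t)$, depending on $m$ and $n$, such that
\begin{equation}\label{eq:mgf}
\E\big[\e^{s\I}\big]=\sum_{l=0}^{m}C_{l}(s,t)\,\big(s\psi(s)\big)^{l}.
\end{equation}
They satisfy $C_{0}(0,t)=1$ and $C_{l}(0,0)=\binom{m}{l}$. For each $t>0$, the polynomial $C_{m}(\cdot,t)$ is nonzero.
\end{lemma}

Since $s\psi=\e^{t}\sum_{j\geq1}F_{j}s^{j}$, the $k$-th moment has the form
\begin{equation}\label{eq:mom}
k!\,C_{1}(0,t)\,\e^{t}F_{k}+\text{a polynomial in }t,\e^{t},F_{1},\dots,F_{k-1},
\end{equation}
where $C_{1}(0,t)\not\equiv0$. So does the $k$-th cumulant, which differs from it by a polynomial in lower moments. With $F_{0}=\e^{-t}$, the vector $(F_{0},\dots,F_{k})$ solves
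\begin{equation}\label{eq:sysF}
\tau y_{0}=-ty_{0},\qquad \tau y_{j}=-y_{j-1},\quad 1\leq j\leq k.
\end{equation}
A nonzero solution is a column of a fundamental matrix, so this proves the upper bound of Proposition~\ref{p:1}.

For the outage probability, let $h_{1}=\e^{-t(z-1)}$ and let $h_{l}$ be its $l$-fold convolution in $R$ on $[0,\infty)$. Up to simple factors, $h_{l}$ is the density of a product of $l$ shifted exponential variables, cf.~\cite{YA}. The $h_{l}$ are entire in $(R,t)$. For $t>0$, they and their derivatives decay faster than any exponential as $R\to+\infty$.

The transform $h\mapsto\int_{0}^{\infty}\e^{sR}h\dd R$ sends $h_{l}$ to $\psi^{l}$. It turns multiplication by $z$ into the shift $s\to s+1$, and it turns $\delta$ into multiplication by $s$ up to an added constant. Polynomial terms in $s$ may be ignored, because a transform tends to zero as $s\to-\infty$. The transform of $S=1-\Po$ is $(\E[\e^{s\I}]-1)/s$, so~(\ref{eq:mgf}) gives
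\begin{equation}\label{eq:S}
S=\sum_{l=1}^{m}\delta^{l-1}C_{l}(\delta,t)\,h_{l}.
\end{equation}
By~(\ref{eq:psi}), we have $s^{l}\psi^{l}=(t\psi(s+1)-1)^{l}$ and $\tau\psi^{l}=l(t\psi^{l}-s\psi^{l}-\psi^{l-1})$. Hence the vector $h=(\delta^{i}h_{l})_{0\leq i<l\leq m}$, which has $N$ components, solves each of the systems
\begin{align}
\delta y_{l,i}&=y_{l,i+1},\label{eq:sysz}\\
\tau y_{l,i}&=l\,(t\,y_{l,i}-y_{l,i+1}-y_{l-1,i}),\label{eq:syst}
\end{align}
where $0\leq i<l\leq m$ and we use the abbreviations
\begin{equation}\label{eq:yll}
y_{0,0}=0,\qquad y_{l,l}=z\sum_{j=1}^{l}(-1)^{l-j}\binom{l}{j}t^{j}y_{j,0}.
\end{equation}
Reducing~(\ref{eq:S}) by~(\ref{eq:sysz}), we obtain polynomials $c_{l,i}$ with
\begin{equation}\label{eq:Sc}
S=\sum_{0\leq i<l\leq m}c_{l,i}(t,z)\,\delta^{i}h_{l}.
\end{equation}
This proves the upper bound of Proposition~\ref{p:2}. Passing between $R$ and $z$ costs only a function of order $1$, so we work with $z$ from now on.

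\subsection{Symmetries of a Closed Form}
We use the basic theory of linear differential equations as presented in~\cite{vdPS}. Let $\bY_{0}(x)$ be a fundamental matrix of a linear system over $\C(x)$, let $U$ be its solution space, and put $D=\mathrm{d}/\mathrm{d}x$. Let $E$ be the field generated over $\C(x)$ by the entries of $\bY_{0}$. The Galois group $\mathcal{G}$ consists of the automorphisms of $E$ over $\C(x)$ that commute with $D$. It contains the monodromy, and its fixed field is $\C(x)$. Its Lie algebra $\g$ consists of the derivations of $E$ over $\C(x)$ that commute with $D$. This algebra acts faithfully on $U$, and an element of $E$ annihilated by all of $\g$ is algebraic over $\C(x)$.

Suppose that $f\in E$ has a closed form~(\ref{eq:cf}). Let $\bY_{1},\bY_{2},\dots$ be the finitely many matrices that occur in it, of sizes $r_{1},r_{2},\dots$. We regard $\bY_{0}$ as a function of $w_{0}$ and put $\bZ_{\nu}=\bY_{\nu}(g)$ for $\nu\geq0$. Let $K$ be the field generated over $\C$ by the $g_{j}$ and the entries of all the $\bZ_{\nu}$. Let $\mathcal{D}$ be the $K$-space of derivations of $K$ over $\C(x)$.

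\begin{lemma}\label{l:lift}
The field $K$ is stable under $D$. The elements of $\mathcal{D}$ that commute with $D$ form a finite-dimensional complex Lie algebra $\kk$, which spans $\mathcal{D}$ over $K$. There are representations $\omega_{\nu}:\kk\to\mathfrak{gl}_{r_{\nu}}(\C)$ with the following properties.
\begin{enumerate}
\item If $\omega_{\nu}(\xi)=0$ for all $\nu\geq1$, then $\xi f=0$.
\item Suppose that $\bY_{\nu}$ depends only on $w_{j}$. If $g_{j}$ is constant, then $\omega_{\nu}=0$. Otherwise, let $E_{\nu}$ and $\g_{\nu}$ be the field and the Galois Lie algebra of $\bY_{\nu}$. There is a surjective homomorphism $\pi_{\nu}:\kk\to\g_{\nu}$, with the same kernel as $\omega_{\nu}$, such that
\begin{equation}\label{eq:chain}
\xi\big(\varphi(g_{j})\big)=\varphi'(g_{j})\,\xi g_{j}+\big(\pi_{\nu}(\xi)\varphi\big)(g_{j}),\qquad \xi\in\kk,\quad\varphi\in E_{\nu}.
\end{equation}
\end{enumerate}
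In particular, restriction to $E$ is a surjection $\pi=\pi_{0}:\kk\to\g$.
\end{lemma}

\begin{lemma}\label{l:nil}
Let $r\geq2$, let $X,J\in\g$ generate a nilpotent subalgebra, and put $T=(\ad X)^{r-1}J$. Then $T=\pi(\xi)$ for some $\xi\in\kk$ such that $\omega_{\nu}(\xi)=0$ whenever $r_{\nu}\leq r$. The same conclusion holds for $r=1$ if $T$ is any commutator in $\g$.
\end{lemma}

In particular, if such a $T$ satisfies $Tf\neq0$, then $f$ has no closed form of order at most $r$.

\subsection{Lower Bound for the Moments}
We apply this to~(\ref{eq:sysF}), with $x=t$. Put $\ell=-\ln t$. A basis $v_{0},\dots,v_{k}$ of $U$ has the components
\begin{equation*}
(v_{0})_{j}=\frac{\ell^{j}}{j!}+\sum_{a=1}^{\infty}\frac{(-t)^{a}}{a!\,(-a)^{j}},\qquad
(v_{i})_{j}=\begin{cases}\ell^{j-i}/(j-i)!,&j\geq i,\\0,&j<i,\end{cases}\qquad 1\leq i\leq k.
\end{equation*}
The span $U'$ of $v_{1},\dots,v_{k}$ is the space of solutions with $y_{0}=0$. Define $Xv_{i}=v_{i+1}$ for $i<k$ and $Xv_{k}=0$. The monodromy around $t=0$ is the unipotent map $\exp(-2\pi\mathrm{i}X)$, so $X\in\g$.

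Since $\e^{-t}$ is transcendental, some $\Theta\in\g$ satisfies $\Theta\e^{-t}=\e^{-t}$, that is, $\Theta v_{0}\in v_{0}+U'$. If $k\geq2$, then $\Theta\ell$ is a constant $c$, and $\Theta$ acts on $U'$ as $cX$. If $k=1$, both $\Theta$ and $X$ vanish on $U'$. After subtracting a multiple of $X$, we may therefore assume that $\Theta U'=0$, and so $\Theta X=0$.

The element $J=[X,\Theta]=X\Theta$ is strictly triangular, as is $X$, so the two generate a nilpotent algebra. The element
\begin{equation*}
T=(\ad X)^{k-1}J=X^{k}\Theta
\end{equation*}
annihilates $U'$ and sends $v_{0}$ to $v_{k}=(0,\dots,0,1)$. Since $(F_{0},\dots,F_{k})\in v_{0}+U'$, we get $TF_{k}=1$ and $TF_{j}=0$ for $j<k$. Applied to~(\ref{eq:mom}), the derivation $T$ gives $k!\,C_{1}(0,t)\e^{t}\neq0$. Lemma~\ref{l:nil} with $r=k$ excludes a closed form of order at most $k$. This proves Proposition~\ref{p:1}.

\subsection{Lower Bound for the Outage Probability}
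Let $m\geq2$. Either fix $t>0$ and take $x=z$ with the system~(\ref{eq:sysz}), or fix $z>1$ and take $x=t$ with the system~(\ref{eq:syst}). We treat the two cases together.

Both systems are block triangular in $l$. Let $U_{l}$ be the space of solutions whose first $l-1$ blocks vanish, and put $V_{l}=U_{l}/U_{l+1}$, where $U_{m+1}=0$. The space $V_{l}$ consists of the vectors with components $\e^{lt}\big((-w\,\mathrm{d}/\mathrm{d}w)^{i}y\big)(t^{l}z)$, $0\leq i<l$, where $y$ solves the Kloosterman equation
\begin{equation}\label{eq:Kl}
\left(-w\frac{\mathrm{d}}{\mathrm{d}w}\right)^{l}y=wy.
\end{equation}
We use the following theorem of Katz~\cite{Katz}, see also~\cite[Secs.~6 and~13]{FG}: \emph{for $l\geq2$, the Galois group of~(\ref{eq:Kl}) over $\C(w)$ is $\mathrm{SL}_{l}$ if $l$ is odd and $\mathrm{Sp}_{l}$ if $l$ is even.}

Denote its Lie algebra by $\s_{l}$. The substitution $w=t^{l}z$ does not change this algebra, and the factor $\e^{lt}$ adds at most the scalars. Hence a Levi subalgebra $\s$ of $\g$ acts on $V_{l}$ through a surjection onto $\s_{l}$, and it acts trivially on the line $V_{1}$. The map $\s\to\s_{2}\oplus\dots\oplus\s_{m}$ is injective, since its kernel is a nilpotent ideal of $\s$. It is surjective, since the $\s_{l}$ are simple and pairwise non-isomorphic.

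By complete reducibility, we may write $U=V_{1}\oplus\dots\oplus V_{m}$ as an $\s$-module, with $U_{l}=V_{l}\oplus\dots\oplus V_{m}$. The next lemma shows that consecutive blocks cannot be decoupled.

\begin{lemma}\label{l:split}
For $2\leq l\leq m$, the subspace $V_{l}$ has no $\g$-stable complement in $U_{l-1}/U_{l+1}$.
\end{lemma}

The algebra $\g$ is an $\s$-submodule of $\bigoplus_{i\leq j}\Hom(V_{i},V_{j})$. The irreducible module $\Hom(V_{l-1},V_{l})$ occurs in this sum exactly once. For $l\geq3$, it is the only summand on which both $\s_{l-1}$ and $\s_{l}$ act nontrivially. For $l=2$, it suffices to note that $V_{2}$ does not occur in $\Hom(V_{2},V_{2})$. So either $\g$ contains this summand, or $\g$ has zero projection onto it. The second alternative contradicts Lemma~\ref{l:split}. Thus
\begin{equation}\label{eq:links}
\Hom(V_{l-1},V_{l})\subset\g,\qquad 2\leq l\leq m.
\end{equation}

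Each $\s_{l}$ contains a nilpotent element with a single Jordan block on $V_{l}$. Concatenate Jordan bases of $V_{1},\dots,V_{m}$ into a basis $v_{1},\dots,v_{N}$ of $U$. By~(\ref{eq:links}), the algebra $\g$ contains the shift $X$, with $Xv_{i}=v_{i+1}$ and $Xv_{N}=0$. It also contains the map $J$ that sends $v_{1}$ to $v_{2}$ and the other basis vectors to zero. Both maps are strictly triangular, and $JX=0$. Hence
\begin{equation}\label{eq:T}
T=(\ad X)^{N-2}J=X^{N-2}J
\end{equation}
sends $v_{1}$ to $v_{N}$, and is a nonzero element of $\mm=\Hom(V_{1},V_{m})$. The space $\mm$ is stable and irreducible under $\ad\g$, so it is an ideal of $\g$.

We claim that $\zeta S\neq0$ for every nonzero $\zeta\in\mm$. Since $h_{1}\neq0$, the vector $b=\zeta h$ is a nonzero element of $V_{m}$, and~(\ref{eq:Sc}) gives $\zeta S=\sum_{i}c_{m,i}b_{i}$. The operator $\sum_{i}c_{m,i}\delta^{i}$ is the remainder of $\delta^{m-1}C_{m}(\delta,t)$ on right division by $\delta^{m}-t^{m}z$. This remainder does not vanish identically in $x$, for the following reasons.
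\begin{itemize}
\item If $x=t$, its value at $t=0$ is $C_{m}(0,0)\delta^{m-1}=\delta^{m-1}$.
\item If $x=z$ and it vanished, then $\delta^{m-1}C_{m}(\delta,t)$ would annihilate the solution $\sum_{j}((-t)^{m}z)^{j}/j!^{m}$ of $\delta^{m}y=t^{m}zy$. Then $C_{m}(-j,t)=0$ for all $j\geq1$, contrary to Lemma~\ref{l:mgf}.
\end{itemize}
The vectors $b\in V_{m}$ with $\sum_{i}c_{m,i}b_{i}=0$ therefore form a proper $\g$-stable subspace. It is zero by irreducibility, which proves the claim.

At this point, Lemma~\ref{l:nil} with $r=N-1$ shows that $S$ has no closed form of order below $N$. To admit standard functions of all orders, we need one more fact. We regard $\mm$ as a $\kk$-module through $\pi$.

\begin{lemma}\label{l:std}
If $\bY_{\nu}$ is standard, then $\mm$ is not a composition factor of the adjoint $\kk$-module $\omega_{\nu}(\kk)$.
\end{lemma}

Suppose that $S$ has a closed form in which every $\bY_{\nu}$, $\nu\geq1$, with $r_{\nu}\geq N$ is standard. Define two ideals of $\kk$ by
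\begin{equation*}
\mathfrak{a}=\bigcap_{\nu\geq1,\ r_{\nu}<N}\ker\omega_{\nu},\qquad \mathfrak{b}=\bigcap_{\nu\geq1}\ker\omega_{\nu}.
\end{equation*}
By Lemma~\ref{l:nil}, the ideal $\pi(\mathfrak{a})$ of $\g$ contains $T$, so it contains $\mm$. By Lemma~\ref{l:lift}, the ideal $\pi(\mathfrak{b})$ annihilates $S$, so it meets $\mm$ only in zero. Hence $\mm$ is a composition factor of the $\kk$-module $\mathfrak{a}/\mathfrak{b}$.

This module embeds in the direct sum of the $\omega_{\nu}(\kk)$ over the standard $\bY_{\nu}$. By the Jordan--H\"older theorem, $\mm$ is a composition factor of one of the summands. This contradicts Lemma~\ref{l:std} and proves Proposition~\ref{p:2}.

\section{Conclusion and Future Work}\label{sec:con}
We have determined the least order of a closed form for every moment and for the outage probability of the i.i.d.\ Rayleigh MIMO mutual information. For the moments, the order does not depend on the channel dimensions and rises by one with each moment. For the outage probability, it grows quadratically with the smaller number of antennas, and for $m\geq2$ Meijer G-functions cannot lower it. These are statements about exact formulas, and they place no limit on numerical evaluation or approximation.

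Two questions seem natural. The first is whether spatial correlation or a line-of-sight component raises the order of the outage probability. Lemmas~\ref{l:lift} and~\ref{l:nil} apply to any linear system, so the task is to compute the corresponding Galois Lie algebras. The second concerns special functions whose parameters vary with the SNR or the rate, which our method does not cover.

\appendix
\section*{Proof of Lemma~\ref{l:mgf}}
The eigenvalue density of $\mathbf{HH}^{\dag}$ and Andr\'eief's identity give the Hankel determinant~\cite{CWZ,ChenMcKay}
\begin{equation*}
\E\big[\e^{s\I}\big]=\frac{\det(\mu_{n-m+i+j})_{i,j=0}^{m-1}}{\det\big((n-m+i+j)!\big)_{i,j=0}^{m-1}},\qquad
\mu_{k}=\int_{0}^{\infty}\lambda^{k}\left(1+\frac{\lambda}{t}\right)^{s}\e^{-\lambda}\dd\lambda.
\end{equation*}
The substitution $y=1+\lambda/t$ yields $\mu_{k}=\sum_{j}\binom{k}{j}(-t)^{k-j}t^{j+1}\psi(s+j+1)$. Iterating the first identity of~(\ref{eq:psi}), we find
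\begin{equation*}
\mu_{k}=tA_{k}+(1+s\psi)B_{k},\qquad B_{k}=\sum_{j=0}^{k}\binom{k}{j}(-t)^{k-j}(s+1)_{j},
\end{equation*}
where $A_{k}$ is a polynomial in $(s,t)$ and $(s+1)_{j}$ is the rising factorial.

Replace $s\psi$ by an indeterminate $u$, and let $C_{l}$ be the coefficient of $u^{l}$ in the ratio of determinants. This gives~(\ref{eq:mgf}), and setting $s=0$ there gives $C_{0}(0,t)=1$. At $s=t=0$, the entries are $(1+u)k!$, so the ratio is $(1+u)^{m}$.

Finally, for $s>0$ we have $B_{k}=\E[(W-t)^{k}]$, where $W$ is a Gamma variable of shape $s+1$. By Andr\'eief's identity, $C_{m}$ is a positive constant times
\begin{equation*}
\E\Big[\prod_{i<j}(W_{i}-W_{j})^{2}\prod_{i=1}^{m}(W_{i}-t)^{n-m}\Big],
\end{equation*}
with independent copies $W_{i}$ of $W$. As $s\to\infty$, the moments of $(W-s)/\sqrt{s}$ converge to Gaussian moments. The expectation is therefore asymptotic to a positive multiple of $s^{m(n-m)+m(m-1)/2}$, so $C_{m}(\cdot,t)\not\equiv0$.

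\section*{Proof of Lemma~\ref{l:lift}}
By~(\ref{eq:A}), all $\partial_{j}\Phi_{i}(g)$ lie in $K$. Differentiating~(\ref{eq:cf}) and solving the resulting linear system gives $Dg_{j}\in K$. The entries of $D\bZ_{\nu}$ then lie in $K$ too, so $K$ is stable under $D$.

For any derivation $\xi$ of $K$ over $\C$, define the matrix $\omega_{\nu}(\xi)$ over $K$ by
\begin{equation}\label{eq:omega}
\xi\bZ_{\nu}=\sum_{j=0}^{M}\bA_{\nu j}(g)\bZ_{\nu}\,\xi g_{j}+\bZ_{\nu}\,\omega_{\nu}(\xi),
\end{equation}
where $\bA_{\nu j}$ are the matrices~(\ref{eq:A}) of $\bY_{\nu}$. This is the connection form used in~\cite{BCFN}; it measures the failure of the chain rule. It is $K$-linear in $\xi$, and $\omega_{\nu}(D)=0$.

Drop the index $\nu$ for a moment and put $a(\xi)=\sum_{j}\bA_{j}(g)\,\xi g_{j}$. The $\bA_{j}$ are rational and satisfy $\partial_{i}\bA_{j}-\partial_{j}\bA_{i}=[\bA_{i},\bA_{j}]$. Hence
\begin{equation*}
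\xi a(\eta)-\eta a(\xi)=a([\xi,\eta])+[a(\xi),a(\eta)].
\end{equation*}
Computing $[\xi,\eta]\bZ$ from~(\ref{eq:omega}) now gives the Maurer--Cartan equation
\begin{equation}\label{eq:MC}
\omega([\xi,\eta])=\xi\omega(\eta)-\eta\omega(\xi)+[\omega(\xi),\omega(\eta)].
\end{equation}
In particular, $\omega_{\nu}([D,\eta])=D\omega_{\nu}(\eta)$.

Let $\xi\in\mathcal{D}$ satisfy $\omega_{\nu}(\xi)=0$ for all $\nu\geq1$. The chain rule then applies to each $\Phi_{i}(g)$ and gives $\sum_{j\geq1}\partial_{j}\Phi_{i}(g)\,\xi g_{j}=0$. By~(\ref{eq:cf}), all $\xi g_{j}$ vanish, which proves 1). If also $\omega_{0}(\xi)=0$, then $\xi$ annihilates all generators of $K$. Thus $\Omega=(\omega_{0},\omega_{1},\dots)$ is injective on $\mathcal{D}$.

The space $\mathcal{D}$ is stable under $[D,\cdot]$, so $\Omega(\mathcal{D})$ is stable under entrywise differentiation. Take its basis in reduced row echelon form. The derivative of a basis vector lies in $\Omega(\mathcal{D})$ and vanishes in all pivot positions, so it is zero. The basis is therefore constant. Since $\kk$ is exactly the set of $\xi\in\mathcal{D}$ with $\Omega(\xi)$ constant, it is finite-dimensional and spans $\mathcal{D}$. By~(\ref{eq:MC}), each $\omega_{\nu}$ is a representation of $\kk$.

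It remains to prove 2). The case of constant $g_{j}$ is clear from~(\ref{eq:omega}). Otherwise, composition with $g_{j}$ embeds $E_{\nu}$ in $K$. For $\xi\in\kk$, the map $\varphi\mapsto\xi(\varphi(g_{j}))-\varphi'(g_{j})\xi g_{j}$ is a derivation that annihilates $\C(w_{j})$ and sends $\bY_{\nu}$ to $\bZ_{\nu}\omega_{\nu}(\xi)$. As $\omega_{\nu}(\xi)$ is constant, this derivation preserves $E_{\nu}$ and commutes with $\partial_{j}$. It is the required element $\pi_{\nu}(\xi)\in\g_{\nu}$.

Conversely, any $\zeta\in\g_{\nu}$ extends to a derivation $\xi$ of $K$ over $\C$. Then $\xi-(\xi x)D$ lies in $\mathcal{D}$, and its image under $\omega_{\nu}$ is the constant matrix $\bY_{\nu}^{-1}\zeta\bY_{\nu}$. A constant matrix in the $K$-span of $\omega_{\nu}(\kk)$ lies in $\omega_{\nu}(\kk)$. So $\pi_{\nu}$ is surjective.

\section*{Proof of Lemma~\ref{l:nil}}
For $r=1$, lift the two entries of the commutator to $\kk$ and use that $\mathfrak{gl}_{1}$ is abelian.

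For $r\geq2$, let $\mathfrak{n}$ be the nilpotent algebra generated by $X$ and $J$, and let $\mathfrak{c}$ be a Cartan subalgebra of $\pi^{-1}(\mathfrak{n})$. A surjective homomorphism maps Cartan subalgebras onto Cartan subalgebras~\cite[Sec.~15.4]{Humphreys}. The only Cartan subalgebra of a nilpotent algebra is the algebra itself, so $\pi(\mathfrak{c})=\mathfrak{n}$. Choose lifts $\tilde{X},\tilde{J}\in\mathfrak{c}$ and put $\xi=(\ad\tilde{X})^{r-1}\tilde{J}$.

Since $\mathfrak{c}$ is nilpotent, the space $\C^{r_{\nu}}$ is a direct sum of generalized weight spaces for $\mathfrak{c}$. On each of them, in a suitable basis, $\mathfrak{c}$ acts by scalars plus strictly triangular matrices~\cite[Ch.~II]{Jacobson}. The scalars drop out of brackets. On each weight space, $\omega_{\nu}(\xi)$ is therefore a sum of products of $r$ strictly triangular matrices. These vanish if $r_{\nu}\leq r$.

\section*{Proof of Lemma~\ref{l:split}}
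Put $d=l-1$ and denote the blocks $d$ and $l$ by $a=(a_{0},\dots,a_{d-1})$ and $b=(b_{0},\dots,b_{d})$. When the earlier blocks vanish, (\ref{eq:yll}) reads
\begin{equation}\label{eq:ab}
a_{d}=t^{d}za_{0},\qquad b_{l}=t^{l}zb_{0}-lt^{d}za_{0}.
\end{equation}
Suppose that a $\g$-stable complement exists. It is unique, because $V_{d}$ and $V_{l}$ are irreducible of different dimensions. Hence it is $\mathcal{G}$-stable.

Arrange the $a$-blocks and the $b$-blocks of a basis of this complement into matrices $\mathbf{a}$ and $\mathbf{b}$. The matrix $\rho=\mathbf{b}\mathbf{a}^{-1}$ is fixed by $\mathcal{G}$, so it is rational in $x$. The systems are singular only at $0$ and $\infty$, so $\rho$ is a Laurent polynomial. Thus $(a,\rho a)$ is a solution for every $a\in V_{d}$. Since $\mathbf{a}$ is invertible, we may treat $a_{0},\dots,a_{d-1}$ as linearly independent over $\C(x)$.

\emph{The case $x=z$.} For $p\in\mathbb{Z}$ and $0\leq j<d$, put $e_{pd+j}=z^{p}a_{j}$. With $k=pd+j$, we have
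\begin{equation*}
ze_{k}=e_{k+d},\qquad \delta e_{k}=-pe_{k}+\gamma_{k}e_{k+1},\qquad\gamma_{k}\in\{1,t^{d}\}.
\end{equation*}
The component $b_{0}$ is a finite combination of the $e_{k}$, and
\begin{equation*}
(\delta^{l}-t^{l}z)b_{0}=-lt^{d}e_{d}.
\end{equation*}
In particular, $b_{0}\neq0$. The operator on the left raises the largest index by exactly $l$, so the largest index in $b_{0}$ is $d-l=-1$. The smallest index $k$ in $b_{0}$ therefore has $p<0$. The term $e_{k}$ then survives on the left, multiplied by $(-p)^{l}\neq0$. It does not occur on the right, a contradiction.

\emph{The case $x=t$.} We first show that
\begin{equation}\label{eq:uv}
lu-dv\neq1\qquad\text{whenever}\qquad u^{l}=v^{d}=z>1.
\end{equation}
Assume that $lu-dv=1$. If $v$ is real, then so is $u$. They cannot both be negative, since $l$ and $d$ are not both even. They cannot have opposite signs, since $|u|,|v|>1$. They cannot both be positive, since $\kappa(z^{1/\kappa}-1)$ is strictly decreasing in $\kappa>0$.

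If $v$ is not real, write $\bar{u}=\varepsilon u$ and $\bar{v}=\varepsilon'v$, where $\varepsilon^{l}=\varepsilon'^{d}=1$ and $\varepsilon'\neq1$. The equation and its conjugate give $lu(\varepsilon'-\varepsilon)=\varepsilon'-1$ and $dv(\varepsilon'-\varepsilon)=\varepsilon-1$. Raising these to the powers $l$ and $d$ and eliminating $z$, we obtain
\begin{equation*}
d^{d}(\varepsilon'-1)^{l}=l^{l}(\varepsilon-1)^{d}(\varepsilon'-\varepsilon).
\end{equation*}
In the ring of algebraic integers, $\varepsilon'-1$ divides $d$. So $l$ divides a power of $d=l-1$, which is impossible. This proves~(\ref{eq:uv}).

Write the two blocks of~(\ref{eq:syst}) as $\tau a=\bP a$ and $\tau b=\bQ b+\bB a$, with matrices that are polynomial in $t$. Then
\begin{equation}\label{eq:rho}
\tau\rho=\bQ\rho-\rho\bP+\bB.
\end{equation}
The matrices $\bP(0)$ and $\bQ(0)$ are nilpotent. If the lowest term of $\rho$ were $\rho_{p}t^{p}$ with $p<0$, then $p$ would be an eigenvalue of the nilpotent map $\rho_{p}\mapsto\bQ(0)\rho_{p}-\rho_{p}\bP(0)$. Hence $\rho$ is a polynomial.

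Now pass to the variables $t^{-j}a_{j}$ and $t^{-i}b_{i}$. This replaces $\rho$ by the matrix $\tilde{\rho}=(t^{j-i}\rho_{ij})$. In~(\ref{eq:rho}), the matrix $\bB$ becomes constant, and $\bP$, $\bQ$ become $t\bP_{\infty}$, $t\bQ_{\infty}$ plus constants. The eigenvalues of $\bP_{\infty}$ are $d(1-v)$ with $v^{d}=z$, and those of $\bQ_{\infty}$ are $l(1-u)$ with $u^{l}=z$. By~(\ref{eq:uv}), the two spectra are disjoint.

If the highest term of $\tilde{\rho}$ were $\tilde{\rho}_{p}t^{p}$ with $p\geq0$, the coefficient of $t^{p+1}$ would give $\bQ_{\infty}\tilde{\rho}_{p}=\tilde{\rho}_{p}\bP_{\infty}$, and so $\tilde{\rho}_{p}=0$. Hence $\tilde{\rho}$ vanishes at infinity. Its first row $(t^{j}\rho_{0j})$ is polynomial, so it is zero. That is, $b_{0}=0$.

The other components now follow from $b_{i+1}=(t-\tau/l)b_{i}-a_{i}$. Write $\sigma^{j}a$ for $a_{j}$, $0\leq j\leq d$. Using $\tau a_{j}=d(ta_{j}-a_{j+1})$, we find $b_{i}=-\Pi_{i}(t,\sigma)a$, where
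\begin{equation*}
\Pi_{1}=1,\qquad \Pi_{i+1}=\frac{1}{l}\left(t+d\sigma-t\frac{\partial}{\partial t}\right)\Pi_{i}+\sigma^{i},\qquad 1\leq i\leq d.
\end{equation*}
By induction, $\Pi_{i}$ has total degree $i-1$, and every monomial of that degree has a positive coefficient. On the other hand, (\ref{eq:ab}) requires $\Pi_{l}(t,\sigma)a=lt^{d}za_{0}$.

If $d\geq2$, the monomial $t\sigma^{d-1}$ makes the coefficient of $a_{d-1}$ nonzero on the left, while it is zero on the right. If $d=1$, then $\Pi_{2}=(t+3\sigma)/2$ and the condition reads $(1+3z)/2=2z$, that is, $z=1$. Both cases are contradictions.

\section*{Proof of Lemma~\ref{l:std}}
We use the exponential factors of a linear system at a point~\cite[Ch.~3]{vdPS}, that is, the polar parts of the exponents in its formal solutions. They are unchanged by gauge transformations with algebraic entries. Those of a subquotient are among those of the system, and those of a $\Hom$ system are the differences of those of its two arguments. Consider the following property of a system.
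\begin{quote}
$(*)$ At each point, the ratio of any two nonzero exponential factors is a root of unity.
\end{quote}
It passes to subquotients and is preserved by algebraic changes of variable.

The module $\mm=\Hom(V_{1},V_{m})$ is the solution space of a system $D\bW=\bA\bW$, where $\bW$ is a fundamental matrix of $V_{m}$ divided by $h_{1}$. From~(\ref{eq:Kl}), we see that $\det\bW$ is a constant multiple of $\exp(mt(z+m-1))$. Thus $\tr\bA$ is a nonzero constant and $\det\bW$ is transcendental. Consequently, some element of $\kk$ acts on $\mm$ with nonzero trace.

The exponential factors of this system at $x=\infty$ are, up to an additive constant,
\begin{equation*}
t\big(z+m-1-m\varepsilon z^{1/m}\big),\qquad\varepsilon^{m}=1.
\end{equation*}
For $x=z$, they are distinct and have the same leading term, so they are not proportional. For $x=t$, the bracket with $\varepsilon=1$ is positive by the arithmetic-geometric mean inequality, and the other brackets have strictly larger modulus. In both cases $(*)$ fails.

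Suppose now that $\mm$ is a composition factor of $\omega_{\nu}(\kk)$ for a standard $\bY_{\nu}$. Its argument, which we denote simply by $g$, is then nonconstant, and $\omega_{\nu}(\kk)\cong\g_{\nu}$ by Lemma~\ref{l:lift}. Let $L_{1},L_{2},\dots$ be the factors of a composition series of the solution space of $\bY_{\nu}$ under its Galois group. Let $\mathfrak{u}$ be the ideal of $\g_{\nu}$ that acts trivially on all the $L_{i}$.

The quotient $\g_{\nu}/\mathfrak{u}$ is reductive, so it acts with trace zero on each of its own composition factors. Therefore $\mm$ is a composition factor of $\mathfrak{u}$, and hence of some $\Hom(L_{i},L_{j})$ with $i\neq j$.

The system of $\Hom(L_{i},L_{j})$ has the property $(*)$. Indeed, a Fuchsian equation has no nonzero exponential factors, and~(\ref{eq:hyp}) is Fuchsian when $p=q$. When $\kappa=q-p\neq0$, equation~(\ref{eq:hyp}) has a single irregular point. Its nonzero exponential factors there are $c'\varepsilon w^{1/\kappa}$ with $\varepsilon^{\kappa}=1$ and a fixed $c'\neq0$, each with multiplicity one. They are permuted transitively by continuation around that point, so they all belong to a single composition factor. Since $i\neq j$, the nonzero exponential factors of $\Hom(L_{i},L_{j})$ are of the form $\pm c'\varepsilon w^{1/\kappa}$.

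A $\g_{\nu}$-subquotient of $\Hom(L_{i},L_{j})$ is stable under the identity component of the Galois group. It therefore corresponds to a subquotient of the system over the algebraic closure of $\C(w)$. We obtain an invertible $m\times m$ matrix $\bW_{1}(w)$ over $E_{\nu}$ such that $\bA_{1}=\bW_{1}'\bW_{1}^{-1}$ is algebraic over $\C(w)$ and this system has the property $(*)$. In suitable bases,
\begin{equation*}
\xi\bW=\bW\varrho(\xi),\qquad\pi_{\nu}(\xi)\bW_{1}=\bW_{1}\varrho(\xi),\qquad\xi\in\kk,
\end{equation*}
with the same constant matrices $\varrho(\xi)$.

Put $\bB=\bW\,\bW_{1}(g)^{-1}$. The identity
\begin{equation}\label{eq:B}
\eta\bB=(\eta x)\,\bA\bB-(\eta g)\,\bB\bA_{1}(g)
\end{equation}
holds for $\eta=D$, and by~(\ref{eq:chain}) it holds for $\eta\in\kk$. By $K$-linearity, it holds for every derivation $\eta$ of $K$ over $\C$. Thus every derivation that annihilates $x$ and $g$ annihilates $\bB$, so the entries of $\bB$ are algebraic over $\C(x,g)$.

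If $x$ and $g$ were algebraically independent, we could choose $\eta$ with $\eta x=1$ and $\eta g=0$. Then~(\ref{eq:B}) would give $\eta\det\bB=(\tr\bA)\det\bB$. Taking norms, we would get a nonzero rational function of $x$ over $\C(g)$ whose logarithmic derivative is a nonzero constant. This is impossible.

Hence $g$ and $\bB$ are algebraic over $\C(x)$. The equality $\bW=\bB\,\bW_{1}(g)$ then shows that the system of $\bW$ has the property $(*)$, a contradiction.

\end{document}
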